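# Training Error of a Stable Learner Concentrates Like Hold-Out Error on Every Graph-Dependent Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uniform stability bounds the difference between training error and risk without reference to a hypothesis class. For independent data, its optimal worst-case rate is now known. For data with a dependency graph, the available bound is vacuous even on some graphs of degree three. In either case, worst-case bounds do not say how well a stable learner generalizes on the distribution at hand.

We prove that it generalizes as if it were evaluated on a fresh copy of its sample. Consider any $\beta$-stable algorithm and any distribution of $n$ examples with a dependency graph of maximum degree less than $D$. With probability $1-\delta$, the generalization gap is at most the hold-out Chernoff bound of that distribution, *with leading constant one*, plus $36D\max\{\beta,1/n\}\log(2/\delta)$. This follows from a two-sided comparison of exponential moments, which we derive from an exact determinant identity. We also determine the worst root-mean-square gap on every graph with $D\le\min\{\sqrt n,1/\beta\}$. It is $\Theta(\sqrt{\theta/n}+\beta\bar d)$, where $\theta$ is a Lovász-type semidefinite parameter and $\bar d$ is one plus the average degree.

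## 1 Introduction

The simplest way to certify a learned model is to test it on held-out data. The model is then independent of the test sample, so every concentration inequality for sums applies, whatever it exploits about the distribution. The cost is a second sample. Algorithmic stability [1] avoids this cost: if no single example has much influence on the model, then the training error itself estimates the risk.

Examples are often dependent, as with overlapping windows, shared users or spatial measurements. A standard model for this is the *dependency graph*, in which groups of examples with no edge between them are independent [2, 3]. Sums of such variables are well understood [2, 4], so hold-out evaluation remains available.

Stability has not carried over in the same way. The bound of Zhang, Liu, Wang and Wang [5], which is also the one given in the survey [3], is of order
$$D\beta+(\beta+1/n)\sqrt{\mathrm{fc}(G)\log(1/\delta)},$$
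where $\mathrm{fc}(G)$ is the *forest complexity* of the graph. On bounded-degree expanders $\mathrm{fc}(G)$ is of order $n^2$, so the bound says nothing even when $\beta=0$. Its proof requires a bounded-differences inequality for general functions of the sample, which is a much stronger demand than concentration of sums.

We answer two questions. On a given graph-dependent distribution, how much less reliable is the training error of a stable learner than a hold-out error? On a given graph, which parameters determine the worst generalization gap?

### 1.1 Contributions

- We prove a **hold-out principle** (Theorem 1). The exponential moment of the gap, normalized by the hold-out exponential moment of the learned model, is $1\pm\mathcal O(|\lambda|nD\beta)$. Hence every Chernoff bound for fixed hypotheses transfers to stable algorithms at an additive cost.
- We obtain a bound whose leading term uses the **true variance**, with the Gaussian constant (Corollary 1). The principle also extends to uniformly mixing Markov chains (Corollary 2).
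- We give **matching upper and lower bounds on each graph** with $D\le\min\{\sqrt n,1/\beta\}$ (Theorem 2). The parameter $\theta$ that governs the sampling term can be polynomially smaller than the degree and the fractional chromatic number.

### 1.2 Limitations

- Theorem 1 compares exponential moments, and therefore Chernoff bounds. It does not compare exact quantiles.
- The term $D\beta\log(2/\delta)$ is optimal over graphs with a given $D$. On an individual graph, we determine the stability term only in root mean square.
- Losses are bounded and algorithms are deterministic. We have not optimized the numerical constants.

## 2 Related Works

**Stability with independent data.** Write $p=\log(2/\delta)$. Bousquet and Elisseeff [1] bounded the gap by $\mathcal O((\beta+1/n)\sqrt{np})$. Feldman and Vondrák [6, 7] and Bousquet, Klochkov and Zhivotovskiy [8] reduced this to $\mathcal O(\beta p\log n+\sqrt{p/n})$. Nguyen-Cung and Nguyen [9] removed the factor $\log n$, and matching lower bounds appear in [10, 11]. The case $D=1$ of Theorem 1 recovers this rate and replaces its sampling term by the exact hold-out Chernoff bound.

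**Concentration with dependency graphs.** Janson [2] extended Hoeffding's inequality using the fractional chromatic number $\chi_f$. Colorings also underlie the PAC-Bayes and online-to-PAC bounds of [12, 13]. Féray, Méliot and Nikeghbali [4] bounded joint cumulants by counts of spanning trees, and we use their inequality. Paulin [14] asked whether bounded degree implies concentration for general Lipschitz functions. Our proof needs no such statement.

**Stability with dependent data.** Besides [5], there are bounds for mixing sequences [15, 16]. To our knowledge, none of these results retains the exponential moment of the actual distribution, and none is known to be tight graph by graph. Table 1 compares the closest results.

| References | Data | Sampling term | Stability term |
|---|---|---|---|
| [8] | independent | $\mathcal O(\sqrt{p/n})$ | $\mathcal O(\beta p\log n)$ |
| [9, 11] | independent | $\mathcal O(\sqrt{p/n})$ | $\mathcal O(\beta p)$ |
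| [2] | any graph | $\sqrt{\chi_f p/(2n)}$ | fixed hypothesis only |
| [5] | any graph | $\mathcal O(\sqrt{\mathrm{fc}(G)p}/n)$ | $\mathcal O(D\beta+\beta\sqrt{\mathrm{fc}(G)p})$ |
| **Theorem 1** | **any graph** | **hold-out Chernoff bound** | $36D\max\{\beta,1/n\}p$ |

*Table 1: High-probability bounds on the generalization gap.*

**Techniques.** Our determinant identity is in the spirit of Ramer's formula [17], in which a Jacobian corrects the density of an anticipating Gaussian shift. We combine it with a standard Mayer cluster expansion. Removing the neighborhood of an example is the device of [5], and our second-moment calculation adapts [6]. The lower bounds use additive secret sharing, brambles [18], and the arcsine argument of Nesterov [19].

## 3 Learning Objective & Dependence Model

### 3.1 Learning Objective

Let $X=(X_1,\dots,X_n)$ take values in $\mathcal Z^n$, where $\mathcal Z$ is a standard Borel space. Let $X'$ be an independent copy of the whole vector $X$. An algorithm is a map $A:\mathcal Z^n\to\mathcal H$, and the loss is $\ell:\mathcal H\times\mathcal Z\to[0,1]$. We assume that $(x,z)\mapsto\ell(A(x),z)$ is measurable. Define
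$$\hat R(h,x)=\frac1n\sum_{i=1}^n\ell(h,x_i),\qquad R(h)=\mathbb E\hat R(h,X'),\qquad \mathrm{gap}=R(A(X))-\hat R(A(X),X).$$
Our upper bounds allow different marginals. Our lower bounds use identical ones.

#### 3.1.1 Notation

- $G=(V,E)$ is a graph on $V=\{1,\dots,n\}$.
- $N[U]$ is the set $U$ together with all its neighbors.
- $d_i=|N[\{i\}]|$, $D=\max_i d_i$, and $\bar d=\frac1n\sum_i d_i$.
- Two vertex sets are *separated* if they are disjoint and no edge joins them.
- A *cluster* is a nonempty vertex set that induces a connected subgraph.
- $p=\log(2/\delta)$, where $\delta\in(0,1)$.

#### 3.1.2 Assumptions

**Assumption 1 (Dependency graph).** The sample is *$G$-dependent*: $X_I$ and $X_J$ are independent whenever $I$ and $J$ are separated.

**Assumption 2 (Uniform stability).** If $x$ and $x'$ differ in one coordinate, then $|\ell(A(x),z)-\ell(A(x'),z)|\le\beta$ for all $z$.

Assumption 1 is the model of [3, 5]. The algorithm need not be symmetric and need not know $G$.

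## 4 Generalization Analysis

We first describe the hold-out experiment that serves as our benchmark.

**Definition 1 (Hold-out exponent).** For $h\in\mathcal H$, let
$$\Psi_h(\lambda)=\log\mathbb E\exp\big(\lambda n(R(h)-\hat R(h,X'))\big).$$

For fixed $h$ and $\lambda>0$, Chernoff's bound gives $R(h)-\hat R(h,X')\le(\Psi_h(\lambda)+p)/(\lambda n)$ with probability at least $1-\delta/2$.

**Definition 2 (Variance parameters).** Let $\sigma^2=\sup_h n\operatorname{Var}\hat R(h,X')$, and let
$$\theta=\theta(G)=\frac1n\max\big\{\mathbf 1^\top K\mathbf 1:\ K\succeq0,\ K_{ii}=1,\ K_{ij}=0\text{ for distinct non-adjacent }i,j\big\}.$$

This is Lovász's program [20] for the complement of $G$, restricted to a constant diagonal. Hence $1\le\theta\le\vartheta(\overline G)\le\chi_f(G)\le D$. Also $\sigma^2\le\theta/4$, because four times the covariance matrix of the losses becomes feasible once its diagonal is raised to one.

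The idea behind our analysis is as follows. For fixed $h$, the variable $\exp(\lambda n(R(h)-\hat R(h,X))-\Psi_h(\lambda))$ is a likelihood ratio, so its mean is one. Substituting $h=A(X)$ destroys this property. We restore it exactly by adding determinants built from models trained with some neighborhoods erased. Each such model depends only on the set of erased examples, and stability bounds the distance between two models by the symmetric difference of their sets. This makes the correction a small fraction of the likelihood ratio *on every sample*.

**Theorem 1 (Hold-out principle).** *Suppose that Assumptions 1 and 2 hold. Let $|\lambda|\le\lambda_0:=1/(36D\max\{1,n\beta\})$ and $u=12|\lambda|nD\beta$, so that $u\le1/3$. Then*
$$1-u\ \le\ \mathbb E\exp\big(\lambda n\,\mathrm{gap}-\Psi_{A(X)}(\lambda)\big)\ \le\ 1+3u.\tag{1}$$
*Consequently, for every fixed $\lambda>0$, with probability at least $1-\delta$,*
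$$\mathrm{gap}\le\frac{\Psi_{A(X)}(\lambda)+p}{\lambda n}+36D\max\{\beta,1/n\}\,p.\tag{2}$$

The lower tail follows by replacing $\ell$ with $1-\ell$.

**Corollary 1 (True variance).** *Under Assumptions 1 and 2, with probability at least $1-\delta$,*
$$\mathrm{gap}\le\sigma\sqrt{\frac{2p}{n}}+\frac32\Big(\frac{Dp}{n}\Big)^{2/3}+36D\max\{\beta,1/n\}\,p.$$
*For $p\le n/D^4$, this bound is $\mathcal O(\sqrt{\theta p/n}+D\beta p)$.*

**Corollary 2 (Markov chains).** *Let $X$ be a stationary Markov chain with marginal $\pi$. Suppose that $\tau$ divides $n$ and that the $\tau$-step kernel has a density $\rho$ with respect to $\pi$ such that $|\log\rho|\le1/432$. Under Assumption 2, the conclusions of Theorem 1 hold with $6\tau$ in place of $D$.*

Now let $\mathcal G(G,\beta)$ be the supremum of $(\mathbb E\,\mathrm{gap}^2)^{1/2}$ over all learning problems that satisfy Assumptions 1 and 2.

**Theorem 2 (The rate on a given graph).**

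*(a) For every graph with $D\le\sqrt n$ and every $\beta\in[0,1/D]$,*
$$\frac1{51}\Big(\sqrt{\frac\theta n}+\beta\bar d\Big)\ \le\ \mathcal G(G,\beta)\ \le\ 4\Big(\sqrt{\frac\theta n}+\beta\bar d\Big).$$

*(b) For every graph there are a $G$-dependent sample and a constant algorithm such that, for all $8\le q\le10^{-5}n/D^4$,*
$$\Pr\Big(\mathrm{gap}\ge\tfrac1{21}\sqrt{\theta q/n}\Big)\ge\tfrac14e^{-3q}.$$

All proofs are in Appendix A.

### 4.1 Discussion

**Training error vs. hold-out error.** Inequality (1) is two-sided and holds for every stable algorithm. For $|\lambda|\le\lambda_0$ it gives
$$\tfrac23\inf_h e^{\Psi_h(\lambda)}\le\mathbb Ee^{\lambda n\,\mathrm{gap}}\le2\sup_he^{\Psi_h(\lambda)},$$
where $h$ ranges over the outputs of $A$. In this range of $\lambda$, reusing the sample changes exponential moments by at most a constant factor, beyond their variation with $h$.

**Graph structure.** The proof of Janson's inequality [2, Theorem 2.1] shows that $\Psi_h(\lambda)\le\chi_fn\lambda^2/8$. Substituting this into (2) gives the sampling term $\sqrt{\chi_fp/(2n)}$ at all confidence levels. Corollary 1 and Theorem 2(b) show that, for $p$ up to order $n/D^4$, the correct parameter is $\theta$.

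**Tightness.** For $m$ independent examples, the largest $L_r$ norm of the gap of a $\gamma$-stable algorithm is of order $\min\{1,\gamma r+\sqrt{r/m}\}$ [11]. Repeat each of $m=n/D$ examples $D$ times, run such an algorithm on each of the $D$ copies of the sample, and average the resulting loss functions. The new algorithm is $(\gamma/D)$-stable and has the same gap. Its dependency graph is a union of $D$-cliques. Taking $\gamma=D\beta$ shows that the order of the term $D\beta p$ in (2) cannot be improved.

## 5 Examples

**Bounded degree.** If $D=\mathcal O(1)$, the gap is $\mathcal O(\beta p+\sqrt{p/n})$, as for independent data. This includes expanders.

**Triangle-free graphs.** Write a feasible $K$ as a Gram matrix of unit vectors. The vectors of the neighbors of $i$ are orthonormal, so Bessel's inequality gives $\sum_{j\ne i}K_{ij}^2\le1$. Hence $\theta\le1+\sqrt D$, and the sampling term is $\mathcal O(D^{1/4}\sqrt{p/n})$ for $p\le n/D^4$. Some triangle-free regular graphs have $\chi_f=\Omega(D/\log D)$ [21]. On these graphs, a sampling term based on $\chi_f$ is polynomially larger.

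**Batches drawn without replacement.** Let the sample consist of independent batches of size $D$, each drawn without replacement from a finite population. The graph is a union of cliques and $\theta=D$, so any bound that uses only the graph must pay order $\sqrt{D/n}$. However, Hoeffding's comparison theorem [22, Theorem 4] gives $\Psi_h(\lambda)\le n\lambda^2/8$. By (2), the sampling term for every stable learner is only $\sqrt{p/(2n)}$.

## 6 Conclusion

On graph-dependent data, the training error of a uniformly stable learner obeys the Chernoff bounds of a hold-out error, up to an additive term of order $D(\beta+1/n)\log(2/\delta)$. This holds separately for each distribution, so any improved exponential-moment bound for dependent sums immediately improves the generalization bound. It remains open to determine the tail of the stability term on each individual graph.

## A Appendix

### A.1 Useful Inequalities & Remarks

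We use two published results.

**Lemma 1 ([4, Chapter 9]).** *Let $Y_1,\dots,Y_r$ be bounded and $H$-dependent for a graph $H$ on $\{1,\dots,r\}$. Their joint cumulant satisfies*
$$|\kappa(Y_1,\dots,Y_r)|\le2^{r-1}\,\mathrm{ST}(H)\prod_a\|Y_a\|_\infty,$$
*where $\mathrm{ST}(H)$ is the number of spanning trees of $H$.*

**Lemma 2 (Mader; see [23, Theorem 1.4.3]).** *For every integer $k\ge1$, a graph of average degree at least $4k$ has a $(k+1)$-connected subgraph.*

**Remark 1.** For $\mathbf i\in V^r$, let $H_{\mathbf i}$ join positions $a\neq b$ when $i_a$ and $i_b$ are equal or adjacent. It is a dependency graph for any functions $f_1(X_{i_1}),\dots,f_r(X_{i_r})$. Fix the value of one entry of $\mathbf i$. The sum of $\mathrm{ST}(H_{\mathbf i})$ over the other entries is at most $r^{r-2}D^{r-1}$: choose a labeled tree, then choose each entry in the closed neighborhood of its parent. We also use $r^r/r!\le e^{r-1}$.

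### A.2 Proof of Theorem 1

#### A.2.1 Preliminaries for the Proof of Theorem 1

For $C\subseteq T$, an integral over $[0,1]^C$ is taken with all coordinates outside $C$ set to zero. For $C=\emptyset$ it means evaluation at zero, and the empty determinant is one.

**Lemma 3 (Determinant identity).** *Let $T$ be finite and nonempty. Let $g_i:[0,1]^T\to\mathbb R$, $i\in T$, be random $C^1$ functions whose values and first derivatives are bounded by a constant. Suppose that there are $\sigma$-fields $\mathcal F_j$ such that, for every $s$ with $s_j=1$,*

- *$\mathbb E[g_j(s)\mid\mathcal F_j]=0$, and*
- *$g_i(s)$ is $\mathcal F_j$-measurable for all $i\ne j$.*

*Then $\mathbb EZ_T=0$, where*
$$Z_T=\sum_{C\subseteq T}\int_{[0,1]^C}\det\big(\partial_jg_i(s)\big)_{i,j\in C}\prod_{i\in T\setminus C}g_i(s)\,ds.$$

*Proof.* Replace each $g_i$ by its tensor-product Bernstein polynomial of order $m$. On the face $s_j=1$, this polynomial is a deterministic linear combination of values of $g_i$ on that face, so the hypotheses are preserved. As $m\to\infty$, the polynomials and their first derivatives converge uniformly and remain bounded by the same constant. By dominated convergence, it suffices to treat polynomials of bounded degree.

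Write $g_i(s)=\sum_\nu c_{i,\nu}\prod_j(1-s_j)^{\nu_j}$. The coefficients with $\nu_j=0$ are those of the restriction to the face $s_j=1$. They are therefore deterministic linear combinations of values on that face.

Since $Z_T$ is linear in each $g_i$,
$$Z_T=\sum_{(\nu_i)_{i\in T}}z(\nu)\prod_{i\in T}c_{i,\nu_i},$$
where $z(\nu)$ is the value of $Z_T$ on the monomials $m_i=\prod_j(1-s_j)^{\nu_{ij}}$. Let $n_j=\sum_i\nu_{ij}$.

Suppose first that $n_j=0$ for some $j$. Then $c_{j,\nu_j}$ has mean zero given $\mathcal F_j$, and all other coefficients in the product are $\mathcal F_j$-measurable. The product has mean zero.

Otherwise, let $P_{ij}=\nu_{ij}/n_j$. Since $\partial_jm_i=-\nu_{ij}m_i/(1-s_j)$,
$$z(\nu)=\sum_{C\subseteq T}\det(-\nu_{ij})_{i,j\in C}\prod_{j\in C}\int_0^1(1-s_j)^{n_j-1}ds_j=\sum_{C\subseteq T}\det(-P_{CC})=\det(I-P).$$
Every column of $P$ sums to one, so $z(\nu)=0$. ∎

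A *potential* is a tuple $\varphi=(\varphi_i)_{i\in V}$ of bounded measurable functions on $\mathcal Z$, with norm $\|\varphi\|=\max_i\sup_z|\varphi_i(z)|$. For $U\subseteq V$, define the likelihood ratio
$$L_U(\varphi,x)=\frac{\exp\sum_{i\in U}\varphi_i(x_i)}{\mathbb E\exp\sum_{i\in U}\varphi_i(X'_i)}.$$
Directly from this definition,
$$|\log L_U(\varphi,x)-\log L_V(\varphi',x)|\le2n\|\varphi-\varphi'\|+2|V\setminus U|\,\|\varphi'\|.\tag{3}$$
Call a family of clusters *compatible* if its members are pairwise separated. Taking connected components gives a bijection between subsets of $U$ and compatible families in $U$.

**Lemma 4 (Expansion into centered clusters).** *Let $X$ be $G$-dependent. For $\|\varphi\|\le1/(72D)$ there are functions $W_\Gamma(\varphi,x)$, indexed by clusters and smooth in $\varphi$, with the following properties.*

1. *$L_U=\sum_{\mathcal T}\prod_{\Gamma\in\mathcal T}W_\Gamma$, where $\mathcal T$ ranges over compatible families in $U$.*
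2. *$W_\Gamma$ is bounded, depends on $x$ only through $x_\Gamma$, and satisfies $\mathbb EW_\Gamma(\varphi,X)=0$.*
3. *Its derivative in any direction $\xi$ has absolute value at most $b_\Gamma\|\xi\|$, where the constants $b_\Gamma$ satisfy $\sum_\Gamma|\Gamma|e^{|\Gamma|}b_\Gamma\le12n$.*

*Proof.* Expand the logarithm of the denominator of $L_U$ as
$$\sum_{r\ge1}\frac1{r!}\sum_{\mathbf i\in U^r}\kappa\big(\varphi_{i_1}(X_{i_1}),\dots,\varphi_{i_r}(X_{i_r})\big).$$
By Lemma 1 and Remark 1, this series converges absolutely for $\|\varphi\|<1/(2eD)$. It equals the logarithm there by analytic continuation. Only tuples whose entries form a cluster contribute. Grouping them by that cluster gives
$$\log L_U=\sum_{\gamma\subseteq U}a_\gamma,$$
where the numerator term $\varphi_i(x_i)$ is included in $a_{\{i\}}$.

Each $a_\gamma$ is a sum, over $r\ge|\gamma|$, of $r$-linear forms evaluated at $(\varphi,\dots,\varphi)$. Their norms are bounded by constants $\alpha_{\gamma,r}$ with $\alpha_{\{i\},1}=2$ and, for $r\ge2$ and every vertex $v$,
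$$\sum_{\gamma\ni v}\alpha_{\gamma,r}\le\frac{2^{r-1}}{r!}\cdot r\cdot r^{r-2}D^{r-1}\le\frac{(2eD)^{r-1}}{r}.$$
The extra factor $r$ chooses a position for $v$. Put $\alpha_\gamma(t)=\sum_r\alpha_{\gamma,r}t^r$ and $t_0=1/(9D)$. Then
$$\sum_{\gamma\ni v}\alpha_\gamma(t_0)\le2t_0+\frac{t_0}{2}\cdot\frac{2e/9}{1-2e/9}\le3t_0.\tag{4}$$

For $S\subseteq V$, define
$$W_S=\sum_{\mathcal A}\prod_{\gamma\in\mathcal A}(e^{a_\gamma}-1),\qquad w_S(t)=\sum_{\mathcal A}\prod_{\gamma\in\mathcal A}(e^{\alpha_\gamma(t)}-1),$$
where $\mathcal A$ ranges over all sets of clusters whose union is $S$. Both expressions factor over the components of $S$. Expanding $\prod_{\gamma\subseteq U}(1+(e^{a_\gamma}-1))$ gives $L_U=\sum_{S\subseteq U}W_S$, which is property 1. Since $\mathbb EL_U(\varphi,X)=1$ for all $U$, Möbius inversion gives property 2.

For property 3, let
$$F_U=\exp\sum_{\gamma\subseteq U}\alpha_\gamma(t_0)=\sum_{S\subseteq U}w_S(t_0).$$
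By (4), $F_{V\setminus U}/F_V\ge e^{-3t_0|U|}$. Splitting off the component that contains $v$ gives
$$F_V-F_{V\setminus\{v\}}=\sum_{\Gamma\ni v}w_\Gamma(t_0)F_{V\setminus N[\Gamma]}.$$
Divide by $F_V$, use $|N[\Gamma]|\le D|\Gamma|$, and sum over $v$:
$$\sum_\Gamma|\Gamma|\,e^{-|\Gamma|/3}\,w_\Gamma(t_0)\le3nt_0.\tag{5}$$

The coefficient of $t^r$ in $w_\Gamma$ is nonnegative, vanishes for $r<|\Gamma|$, and bounds the norm of the $r$-linear part of $W_\Gamma$. For $\|\varphi\|\le t_0/8$ we may therefore take
$$b_\Gamma=w'_\Gamma(t_0/8)\le4^{1-|\Gamma|}w_\Gamma(t_0)/t_0,$$
where we used $r8^{1-r}\le4^{1-r}$. Since $e/4\le e^{-1/3}$, property 3 follows from (5). ∎

**Lemma 5 (Likelihood ratio at a stable potential).** *Let $X$ be $G$-dependent. Let $\Phi$ be a jointly measurable map from samples to potentials with $\|\Phi(x)\|\le1/(72D)$. Suppose that $\|\Phi(x)-\Phi(x')\|\le\eta$ whenever $x$ and $x'$ differ in one coordinate. If $u:=12nD\eta\le1/3$, then*
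$$1-u\le\mathbb EL_V(\Phi(X),X)\le1+3u.$$

*Proof.* Fix $z_0\in\mathcal Z$. For a set $\mathcal B$ of clusters, let $X^{\mathcal B}$ be $X$ with all coordinates in $\bigcup_{\Gamma\in\mathcal B}N[\Gamma]$ replaced by $z_0$. Give each cluster a coordinate $s_\Gamma\in[0,1]$, and set
$$\varphi_s=\sum_{\mathcal B}\prod_{\Gamma\in\mathcal B}s_\Gamma\prod_{\Gamma\notin\mathcal B}(1-s_\Gamma)\,\Phi(X^{\mathcal B}),\qquad g_\Gamma(s)=W_\Gamma(\varphi_s,X).$$
Then $\varphi_0=\Phi(X)$ and $\|\varphi_s\|\le1/(72D)$. Adding $\Gamma$ to $\mathcal B$ changes at most $D|\Gamma|$ coordinates of $X^{\mathcal B}$, so
$$\|\partial_\Gamma\varphi_s\|\le\eta D|\Gamma|.\tag{6}$$

*An exact identity.* Let $\mathcal F_\Gamma$ be generated by $X_{V\setminus N[\Gamma]}$, which is independent of $X_\Gamma$. If $s_\Gamma=1$, then $\varphi_s$ is $\mathcal F_\Gamma$-measurable. Property 2 then gives $\mathbb E[g_\Gamma(s)\mid\mathcal F_\Gamma]=0$. It also shows that $g_{\Gamma'}(s)$ is $\mathcal F_\Gamma$-measurable for every $\Gamma'$ separated from $\Gamma$.

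Hence Lemma 3 applies to each nonempty compatible family $\mathcal T$, with the coordinates outside $\mathcal T$ set to zero. Let $Z$ be the sum of $Z_{\mathcal T}$ over all compatible families, with $Z_\emptyset=1$. Then $\mathbb EZ=1$. Exchanging the sums over $\mathcal T$ and $\mathcal C\subseteq\mathcal T$, and using property 1, we obtain
$$Z=\sum_{\mathcal C\text{ compatible}}\int_{[0,1]^{\mathcal C}}\det\big(\partial_{\Gamma'}g_\Gamma(s)\big)_{\Gamma,\Gamma'\in\mathcal C}\;L_{V\setminus N[\bigcup\mathcal C]}(\varphi_s,X)\,ds.\tag{7}$$
The term with $\mathcal C=\emptyset$ is $L:=L_V(\Phi(X),X)$.

*The remaining terms.* Let $\mathcal C$ consist of $k\ge1$ clusters of total size $m$. By (6), $\|\varphi_s-\varphi_0\|\le\eta Dm$ on the domain of integration. By (3), the likelihood ratio in (7) is at most
$$L\exp(2nD\eta m+m/36)\le Le^m.$$
By property 3 and (6), $|\partial_{\Gamma'}g_\Gamma|\le b_\Gamma\,\eta D|\Gamma'|$. The determinant therefore has absolute value at most $k!\prod_{\Gamma\in\mathcal C}\eta D|\Gamma|b_\Gamma$. The factor $k!$ converts the sum over families into a sum over ordered tuples, so
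$$|Z-L|\le L\sum_{k\ge1}\Big(\eta D\sum_\Gamma|\Gamma|e^{|\Gamma|}b_\Gamma\Big)^k\le\frac{u}{1-u}\,L.$$
Taking expectations yields $1-u\le\mathbb EL\le(1-u)/(1-2u)\le1+3u$. ∎

#### A.2.2 Proof of Inequalities (1) and (2)

Take $\Phi(x)_i(z)=\lambda(\tfrac12-\ell(A(x),z))$. For $|\lambda|\le\lambda_0$, Lemma 5 applies with $\eta=|\lambda|\beta$. Moreover,
$$L_V(\Phi(X),X)=\exp\big(\lambda n\,\mathrm{gap}-\Psi_{A(X)}(\lambda)\big).$$
This proves (1).

Now let $\lambda>0$ be arbitrary and put $\mu=\min\{\lambda,\lambda_0\}$. By (1) and Markov's inequality, with probability at least $1-\delta$,
$$\mathrm{gap}\le\frac{\Psi_{A(X)}(\mu)+p}{\mu n}.\tag{8}$$
Each $\Psi_h$ is convex and vanishes at zero, so $\Psi_h(\mu)/\mu\le\Psi_h(\lambda)/\lambda$. Also $1/\mu\le1/\lambda+1/\lambda_0$. This proves (2). ∎

### A.3 Proofs of the Corollaries

**Corollary 1.** Let $\sigma_h^2=n\operatorname{Var}\hat R(h,X')$. Apply Lemma 1 and Remark 1 to the variables $\frac12-\ell(h,X_i)$. For $|\lambda|\le1/(36D)$,
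$$\Big|\Psi_h(\lambda)-\frac{n\sigma_h^2\lambda^2}2\Big|\le n|\lambda|\sum_{r\ge3}\frac{(eD|\lambda|)^{r-1}}{2r^2}\le\frac{nD^2|\lambda|^3}2.\tag{9}$$
For $0<\mu\le\lambda_0$, the right side of (8) is thus at most $\mu\sigma^2/2+D^2\mu^2/2+p/(\mu n)$. Choose
$$\mu=\min\Big\{\lambda_0,\ \sqrt{2p/(n\sigma^2)},\ (p/(nD^2))^{1/3}\Big\},$$
and bound $1/\mu$ by the sum of the three reciprocals. This gives the stated inequality. The final claim follows from $\sigma^2\le\theta/4$ and $\theta\ge1$. ∎

**Corollary 2.** Add a stationary initial state $X_0$, and form the blocks $Y_k=(X_{(k-1)\tau},\dots,X_{k\tau})$ for $1\le k\le n/\tau$. Define a reference law $Q$ as follows. Draw the states $X_{k\tau}$ independently from $\pi$. Then fill each block independently, using the conditional law of the chain given the two endpoints. Under $Q$, the blocks have a path as dependency graph, so closed neighborhoods have size at most three. The law of the chain has density $\prod_k\rho(X_{(k-1)\tau},X_{k\tau})$ with respect to $Q$.

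Read the sample $x$ from the last $\tau$ entries of each block. Give each block the potential
$$(y_0,\dots,y_\tau)\mapsto\log\rho(y_0,y_\tau)+\lambda\sum_{t=1}^\tau\big(\tfrac12-\ell(A(x),y_t)\big).$$
For $|\lambda|\le1/(216\tau\max\{1,n\beta\})$, its norm is at most $1/216$. Changing one block changes it by at most $\eta=|\lambda|\tau^2\beta$. Lemma 5 therefore applies under $Q$, with $u\le36|\lambda|n\tau\beta$.

The resulting likelihood ratio is the density above multiplied by $\exp(\lambda n\,\mathrm{gap}-\Psi_{A(X)}(\lambda))$, where $R$ and $\Psi$ refer to the chain. This gives (1), and (2) follows as before. ∎

### A.4 Proof of Theorem 2

#### A.4.1 Upper Bound

For $B\subseteq V$, let $h_B$ be the output of $A$ after the coordinates in $N[B]$ are replaced by $z_0$. Set
$$e_i(B)=\mathbb E_{X'}\ell(h_B,X_i')-\ell(h_B,X_i),\qquad M=\beta n\bar d.$$
We write $e_i(i)$ and $e_i(ij)$ for $B=\{i\}$ and $B=\{i,j\}$. We have $|e_i(B)|\le1$, and adding $j$ to $B$ changes $e_i(B)$ by at most $2\beta d_j$. If $i\in B$, then $e_i(B)$ has mean zero given $X_{V\setminus N[\{i\}]}$. The sum $S=\sum_ie_i(i)$ satisfies $|n\,\mathrm{gap}-S|\le2M$.

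For distinct non-adjacent $i,j$, the conditional centering gives
$$\mathbb E[e_i(i)e_j(j)]=\mathbb E\big[(e_i(i)-e_i(ij))(e_j(j)-e_j(ij))\big]\le4\beta^2d_id_j.$$

For equal or adjacent $i,j$, let $c_{ij}(h)=\operatorname{Cov}(\ell(h,X_i'),\ell(h,X_j'))$. Replacing $e_i(i)e_j(j)$ by $e_i(ij)e_j(ij)$ costs at most $2\beta(d_i+d_j)$. The pair $(X_i,X_j)$ is independent of the data used by $h_{\{i,j\}}$, so the new product has mean $\mathbb Ec_{ij}(h_{\{i,j\}})$. Replacing $h_{\{i,j\}}$ by $h_\emptyset$ costs at most another $\beta(d_i+d_j)$, because losses have standard deviation at most $1/2$.

For every $h$, the sum of $c_{ij}(h)$ over equal or adjacent ordered pairs is $n\sigma_h^2\le n\theta/4$. Using $D\le\sqrt{n\theta}$, we conclude that
$$\mathbb ES^2\le\frac{n\theta}4+6\beta\sum_id_i^2+4M^2\le\frac{n\theta}4+6DM+4M^2\le\Big(\tfrac32\sqrt{n\theta}+2M\Big)^2.$$
Hence $(\mathbb E\,\mathrm{gap}^2)^{1/2}\le\frac32\sqrt{\theta/n}+4\beta\bar d$. ∎

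#### A.4.2 Lower Bound for the Sampling Term

Let $K$ attain $\theta$, and let $Y\sim\mathcal N(0,K)$. Put $X_i=\mathbf 1\{Y_i>0\}$ and $\ell(h,z)=z$. Separated sets of Gaussian coordinates are uncorrelated, so $X$ is $G$-dependent. The arcsine has nonnegative Taylor coefficients, and entrywise powers of $K$ are positive semidefinite. Therefore
$$\sigma^2=\frac1{2\pi n}\sum_{i,j}\arcsin K_{ij}\ge\frac\theta{2\pi},\qquad\text{so}\qquad\mathcal G(G,\beta)\ge\sqrt{\frac{\theta}{2\pi n}}.\tag{10}$$

For part (b), set $\lambda=\sqrt{q/(n\sigma^2)}$. The range of $q$ ensures that $2\lambda\le1/(36D^2)$. By (9) and $\sigma^2\ge1/(2\pi)$, we have $\Psi(\lambda)\ge q/4$ and $\Psi(2\lambda)\le3q$. The Paley–Zygmund inequality gives
$$\Pr\big(e^{\lambda n\,\mathrm{gap}}\ge\tfrac12e^{\Psi(\lambda)}\big)\ge\tfrac14e^{2\Psi(\lambda)-\Psi(2\lambda)}\ge\tfrac14e^{-3q}.$$
On this event, $\lambda n\,\mathrm{gap}\ge q/4-\log2\ge q/8$. Thus $\mathrm{gap}\ge\frac\sigma8\sqrt{q/n}\ge\frac1{21}\sqrt{\theta q/n}$. ∎

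#### A.4.3 Lower Bound for the Stability Term

Let $k(v)$ be the largest $k$ such that $v$ lies in a $k$-connected subgraph, and let $H_v$ be the vertex set of such a subgraph. For isolated $v$, set $k(v)=0$ and $H_v=\{v\}$.

**Lemma 6.** $\sum_vk(v)\ge|E|/8$.

*Proof.* For $k=1,2,4,\dots$, let $V_k=\{v:k(v)>k/2\}$. Let $E_k$ consist of the edges $vw$ with $\min\{k(v),k(w)\}\in(k/2,k]$. These sets partition $E$. The graph $(V_k,E_k)$ has no $(k+1)$-connected subgraph, since each of its edges has an endpoint $v$ with $k(v)\le k$. Lemma 2 gives $|E_k|\le2k|V_k|$. Summing over the powers of two, we get
$$|E|\le\sum_v\sum_{k<2k(v)}2k\le8\sum_vk(v).\qquad∎$$

Define
$$\mathfrak B_v=\big\{\{v\}\big\}\cup\big\{H_v\setminus S:\ S\subseteq H_v,\ |S|<k(v)/2\big\}.$$
The members other than $\{v\}$ are connected, have at least two vertices, intersect pairwise, and each contain a neighbor of $v$. So no two members are separated; that is, $\mathfrak B_v$ is a bramble.

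Let $r_v$ be the smallest size of a vertex set meeting every member of $\mathfrak B_v$. A set $S$ with $|S|<k(v)/2$ misses the member $H_v\setminus S$, while $N[\{v\}]$ meets all members. Hence
$$\frac{1+k(v)}3\le\max\Big\{1,\frac{k(v)}2\Big\}\le r_v\le D.\tag{11}$$

*The sample.* Draw independent uniform labels $U_v\in\mathbb R/\mathbb Z$. For each $v$ and each $B\in\mathfrak B_v$, split $U_v$ into uniformly random shares that sum to $U_v$, one for each vertex of $B$. Use fresh randomness for every pair $(v,B)$.

The first entry of $X_w$ is $U_w$, which is its share for the member $\{w\}$. In addition, $X_w$ has one entry for each pair $(v,B)$ with $|B|\ge2$. This entry holds the share of $w$ if $w\in B$, and an independent uniform value otherwise. Each $X_w$ is then uniform on the same torus.

To check $G$-dependence, fix $v$ and separated sets $I,J$. At most one of them contains a member of $\mathfrak B_v$, so assume that $J$ contains none. Members are connected, so every member that meets $J$ has a vertex outside $I\cup J$. The shares of such a member inside $I\cup J$ are independent and uniform, even given $U_v$ and the shares of all other members. Thus the shares of $U_v$ held in $J$ are independent of those held in $I$. The constructions for different $v$ are independent, so $X$ is $G$-dependent.

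*The algorithm.* For an arbitrary input $x$ and $y\in\mathbb R/\mathbb Z$, let $m_v(x,y)\in[0,r_v]$ be the smallest size of a vertex set meeting every $B\in\mathfrak B_v$ whose shares in $x$ do not sum to $y$. Changing $x_w$ affects only members containing $w$, so it changes $m_v$ by at most one. Writing $y(z)$ for the first entry of $z$, take $A(x)=x$ and
$$\ell(A(x),z)=1-\beta\max_v\big(r_v-m_v(x,y(z))\big).$$
This algorithm is $\beta$-stable. Its loss lies in $[0,1]$ because $\beta r_v\le\beta D\le1$.

On the actual sample, $m_v(X,y)$ equals $0$ if $y=U_v$ and equals $r_v$ otherwise. A fresh label almost surely differs from all $U_v$, so $R(A(X))=1$. On the other hand, $\ell(A(X),X_v)\le1-\beta r_v$. By (11) and Lemma 6, almost surely
$$\mathrm{gap}\ge\frac\beta n\sum_vr_v\ge\frac\beta3\Big(1+\frac{|E|}{8n}\Big)\ge\frac{\beta\bar d}{48}.$$
Together with (10) and $48+\sqrt{2\pi}<51$, this proves the lower bound in part (a). ∎
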